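# Estimating Motif Significance of Large Networks from a Sublinear Crawl

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of a network motif is measured by its Z-score, which compares the motif's count with its mean and standard deviation in a uniformly random simple graph having the same degrees. These two null statistics are normally obtained by randomizing the whole network many times. We show that a short crawl determines both. First, we prove an explicit asymptotic formula for the null variance of every connected motif other than a star, whose count is constant. Under mild non-degeneracy conditions, the formula holds for all degree sequences with a bounded moment of order greater than one, which includes every power law with exponent $\tau>2$. Second, we give a random walk that estimates both statistics, to any fixed relative error, for all $k$-node motifs. It uses $O(t\,n^{1-1/(2k-3)}\log n)$ queries, where $n$ is the number of nodes and $t$ is the relaxation time. On scale-free networks it needs only $O(t\,n^{(\tau-2)/(\tau-1)}\log n)$ queries, for any fixed $k$. We prove that the first exponent cannot be improved, and that the second cannot be improved for $2<\tau<3$.

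## 1. Introduction

A subgraph pattern can be frequent merely because the network has hubs. For this reason Milo et al. [2002] call a pattern a motif only when it is much more frequent than in random graphs with the same degrees, and they measure the excess in standard deviations. The resulting Z-score involves three numbers: the observed count, the null mean $\mu$, and the null standard deviation $\sigma$.

Many large networks can only be crawled. Wang et al. [2014] showed how to estimate observed motif frequencies in this setting, and that problem has since been studied extensively. They also went on to report Z-scores for two social networks. To do so, they estimated the size and degree distribution of each network and generated a thousand full-size random graphs from the estimates. This step came without an error analysis. To our knowledge, it has remained unknown whether a partial crawl can determine $\sigma$ at all.

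There are two difficulties. The variance is the difference between a second moment and a squared mean, which can agree to within a polynomially small relative error, so first-order estimates of subgraph probabilities do not determine it. Moreover, with heavy-tailed degrees the largest hubs are almost surely adjacent, and the configuration multigraph is no longer a valid substitute for the simple random graph.

In this work we resolve the question for subgraph counts in undirected networks.

- **A formula for the null variance.** We determine $\sigma^2$ up to a factor $1+O(n^{-c})$, as an explicit function of the degrees (Theorem 1). We know of no earlier asymptotic formula for power laws with $2<\tau<3$, even for triangles.
- **A sublinear crawler.** A simple random walk estimates $\mu$ and $\sigma$ without generating any random graph (Theorem 2).
- **Matching lower bounds.** The exponent in the cost of $\mu$ is optimal for every motif. The exponent in the cost of $\sigma$ is optimal for every clique and every tree other than a star (Theorem 3).

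*The standard deviation turns out to be strictly harder to estimate than the mean.* In a network with linearly many triangles, the triangle count and its null mean each cost at most about $t\sqrt n$ queries. The worst-case cost of the triangle Z-score has exponent $2/3$ (Theorem 4).

Section 2 defines the problem. Section 3 gives the formula and the crawler, and Section 4 gives the lower bounds. Section 5 applies the results to Z-scores. Related work and conclusions are in Sections 6 and 7, and the proofs are in the Appendix.

## 2. Problem Formulation

Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes and degrees $d_v$. Let $M=\sum_v d_v$ and $\Delta=\max_v d_v$. A *motif* $H$ is a fixed connected graph with $k\ge3$ nodes, $m_H$ edges and maximum degree $h$. Let $X(G)$ be the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $H$.

The *null model* $\mathbf G$ is uniformly distributed over all simple graphs on $V$ with the degrees $d_v$. Define
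$$\mu=\mathrm E\,X(\mathbf G),\qquad \sigma^2=\mathrm{Var}\,X(\mathbf G),\qquad Z=\frac{X(G)-\mu}{\sigma}.$$
If $H$ is a star, then the degrees determine $X$, and $\sigma=0$.

Fix $0<\alpha<1$ and $K\ge1$. We call $G$ *admissible* if the following conditions hold.

- **(C1)** $\sum_v d_v^{1+\alpha}\le Kn$.
- **(C2)** At least $n/K$ nodes have degree at least $2k$.
- **(C3)** If $H$ is a tree other than a star, then at least $n/K$ nodes have degree one.

We call $G$ *scale-free with exponent* $\tau>2$ if, for every $i$, its $i$-th largest degree is within a factor $K$ of $(n/i)^{1/(\tau-1)}$. This implies (C1) and (C2), for any $\alpha<\tau-2$ and a larger $K$. Implicit constants depend only on $k,\alpha,K$ and $\tau$, and $n$ is large.

A *crawler* starts from one node. It may query any node it has seen, and the answer is that node's list of neighbors. It is told an upper bound $t$ on the relaxation time (the inverse spectral gap) of the lazy random walk on $G$. It is also told $n$ up to a factor of two, which our algorithm uses only to set its budget. Its cost is its expected number of queries.

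## 3. Null Statistics and the Sampling Method

We first express $\mu$ and $\sigma^2$ as sums that depend only on the degrees, and then estimate these sums by a random walk. Subgraphs are identified with their edge sets. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $V(S)$, $\deg_S(v)$ | nodes of the edge set $S$, and the degree of $v$ in $S$ |
| $[x]_j$ | $x(x-1)\cdots(x-j+1)$ |
| $\lambda_{uv}$, $p_{uv}$ | $d_ud_v/M$ and $\lambda_{uv}/(1+\lambda_{uv})$ |
| $\lambda(S)$, $p(S)$ | products of $\lambda_e$ and of $p_e$ over $e\in S$ (equal to $1$ if $S=\emptyset$) |
| $B$ | expected number of sampled nodes |

### 3.1 The null mean and variance

For an edge set $S$ on $V$, let
$$\pi(S)=\frac{\prod_{v}[d_v]_{\deg_S(v)}}{\prod_{uv\in S}(M+d_ud_v)} .$$
In the following sums, $S$ and $S'$ range independently over the copies of $H$ in the *complete* graph on $V$:
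$$
\begin{aligned}
\tilde\mu&=\sum_S\pi(S), &
\Sigma_1&=\sum_{S,S'}\pi(S\cup S')\,\bigl(1-p(S\cap S')\bigr),\\
\Sigma_2&=\sum_{|V(S)\cap V(S')|=1}\bigl(\pi(S)\pi(S')-\pi(S\cup S')\bigr),\quad &
\Sigma_3&=\frac{2m_H^2\,\tilde\mu^2}{M}.
\end{aligned}\tag{1}
$$
Every summand is nonnegative.

**Theorem 1.** *There is $c=c(k,\alpha)>0$ such that every admissible $G$ satisfies $\mu=(1+O(n^{-c}))\,\tilde\mu$. If $H$ is not a star, then also*
$$\sigma^2=(1+O(n^{-c}))\,(\Sigma_1-\Sigma_2+\Sigma_3)=\Theta(\Sigma_1).$$
*If $H$ contains a cycle, then $\sigma^2=(1+O(n^{-c}))\,\Sigma_1$.*

**Remark:** The term $\Sigma_1$ comes from copies that share an edge. The term $\Sigma_2$ comes from copies that compete for the edges at one node, and $\Sigma_3$ from the weak positive correlation between disjoint copies. Trees need some irregularity such as (C3). In a regular graph of fixed degree, the number of three-edge paths is a constant minus three times the number of triangles. Its variance is therefore $O(1)$, although $\Sigma_1$ has order $n$.

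### 3.2 Null-model random walk (NRW)

The sums in (1) do not involve the edges of $G$, so a reweighted sample of degrees can be used to estimate them.

**Algorithm 1 (NRW with budget $B$).**

1. Repeat the following a Poisson($B$) number of times: take $\lceil4t\ln n\rceil$ steps of the lazy random walk, and record the current node and its degree. Let $N_v$ be the number of times $v$ is recorded.
2. Set $\hat M=B\sum_vN_vd_v\big/\sum_vN_v(N_v-1)$.
3. Give each node the weight $N_v\hat M/(Bd_v)$.
4. Evaluate $\tilde\mu,\Sigma_1,\Sigma_2$ with $\hat M$ in place of $M$, multiplying each summand by the weights of the distinct nodes that it covers. Call the results $\hat\mu,\hat\Sigma_1,\hat\Sigma_2$.
5. Output $\hat\mu$ and $\hat\sigma^2=\hat\Sigma_1-\hat\Sigma_2+2m_H^2\hat\mu^2/\hat M$.

Only recorded nodes have nonzero weight, so the computation takes time polynomial in the sample size. The same crawl serves all motifs.

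**Theorem 2.** *Fix $0<\varepsilon<1$, and let $G$ be admissible with $n$ large. Run NRW with $B=C\varepsilon^{-2}n/D$, where $C$ is a sufficiently large constant. Its cost is $O(\varepsilon^{-2}\,t\,(n/D)\log n)$, and each of the following holds with probability at least $0.9$.*

*(a) If $D=n^{1/h}$, then $\hat\mu=(1\pm\varepsilon)\mu$.*

*(b) If $H$ is not a star and $D=n^{1/(2h-1)}$, then $\hat\mu=(1\pm\varepsilon)\mu$ and $\hat\sigma=(1\pm\varepsilon)\sigma$.*

*(c) If $H$ is not a star and $G$ is scale-free with exponent $\tau$, then the conclusion of (b) holds with $D=n^{1/(\tau-1)}$.*

**Remark:** Since $h\le k-1$, part (b) handles all $k$-node motifs with exponent $1-1/(2k-3)$. In part (c), the number of samples has the order needed to see the largest hub once. For $\tau=2.2$ this is $n^{1/6}$.

## 4. Lower Bounds on the Number of Queries

Call a crawler *reliable* for a quantity if it estimates that quantity within a factor of two, with probability at least $2/3$, on every admissible network with relaxation time at most $t$.

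**Theorem 3.** *Let $K$ and $t_0$ be sufficiently large constants, and let $t_0\le t\le n^{1/(2h-1)}$. For infinitely many $n$, the worst-case cost of a reliable crawler is*

*(a) $\Omega(t\,n^{1-1/h})$ for $\mu$, for every motif $H$;*

*(b) $\Omega(t\,n^{1-1/(2h-1)})$ for $\sigma$, if $H$ is a tree other than a star;*

*(c) $\Omega(t\,n^{1-1/(2h-1)-2h\alpha})$ for $\sigma$ and also for $Z$, if $H$ is a clique and $\alpha$ is sufficiently small;*

*(d) $\Omega(t\,n^{(\tau-2)/(\tau-1)})$ for $\mu$, if $H$ is the five-node tree with $h=3$, even when $G$ is promised to be scale-free with exponent $\tau\in(2+\alpha,3)$.*

**Remark:** Parts (a), (b) and (d) match Theorem 2 up to the factor $\log n$. Letting $\alpha\to0$ in part (c) shows that no exponent below $1-1/(2k-3)$ works for all $k$-node motifs and all $\alpha>0$.

## 5. Applications

Milo et al. [2002] require the count of a motif to exceed its null mean by at least ten percent. Suppose that $|X(G)-\mu|\ge\mu/10$, so that $X(G)+\mu\le21|X(G)-\mu|$. If $\hat X$ is any estimate of $X(G)$ with relative error $\varepsilon$, then Theorem 2 gives
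$$(\hat X-\hat\mu)/\hat\sigma=(1+O(\varepsilon))\,Z. \tag{2}$$
Thus NRW turns any crawler that estimates a motif's count into one that estimates its significance.

For triangles we can account for the entire cost. We can also treat the statistic used by Wang et al. [2014], namely the *concentration* $\omega$ of triangles among connected induced three-node subgraphs. It equals $X/(\Lambda-2X)$, where $\Lambda=\sum_v\binom{d_v}2$. The number $\Lambda$ is a star count, so Theorem 2(a) estimates it.

**Theorem 4.** *Let $H$ be the triangle, let $G$ be admissible, and fix $0<\varepsilon<1$.*

*(a) If $X(G)\ge n/K$ and $|X(G)-\mu|\ge\mu/10$, then $Z$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $2/3$, at cost $O(\varepsilon^{-2}t\,n^{2/3}\log n)$. No exponent below $2/3$ works for all $\alpha$ and $K$.*

*(b) The null mean and standard deviation of $\omega$ are $(1+o(1))\mu/\Lambda$ and $(1+o(1))\sigma/\Lambda$.*

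Theorem 1 also shows that the Poisson approximation $\sigma\approx\sqrt\mu$ can overstate significance by a power of $n$. Consider triangles in a scale-free network with $2<\tau<3$. There are $\Omega(n^{(3-\tau)/2})$ nodes of degree $\Theta(\sqrt n)$. Pairs of triangles that share an edge among these nodes contribute $\Omega(n^{2(3-\tau)})$ to $\Sigma_1$, so $\sigma=\Omega(n^{3-\tau})$. On the other hand,
$$\tilde\mu\le\Bigl(\sum_{u,v}p_{uv}^2\Bigr)^{3/2}\le\Bigl(\sum_{u,v}\lambda_{uv}^{\tau-1}\Bigr)^{3/2}=O\bigl(n^{3(3-\tau)/2}\log^3n\bigr).$$
Hence $\sigma/\sqrt\mu\ge n^{(3-\tau)/4-o(1)}$.

## 6. Related Work

Random walks that estimate observed motif frequencies were developed by Bhuiyan et al. [2012], Wang et al. [2014], Chen et al. [2016], and Han and Sethu [2016]. Bressan [2021] nearly determined the worst-case mixing time of the subgraph walk, and Bera and Seshadhri [2020] counted triangles by crawling. These guarantees concern the observed network only. The triangle counter in our Theorem 4 is the degree-ordering method of Eden et al. [2017] and Assadi et al. [2019].

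Estimating size from repeated samples follows Katzir et al. [2011]. The exponent $1-1/h$ and the device of hiding a hub come from star counting [Gonen et al. 2011; Aliakbarpour et al. 2018]. Chierichetti and Haddadan [2018] proved crawling lower bounds that grow with the mixing time.

Generating null graphs requires the full degree sequence and at least linear time. Arman et al. [2019] achieve linear time for power laws with exponent above about $2.88$. Robertson [2026] and OpenAI [2026] give recent mixing bounds for the switch chain.

Among analytic approaches, Itzkovitz et al. [2003] derived approximate null means. Picard et al. [2008] and Stegehuis et al. [2019] studied variances in models that do not fix the degrees exactly. For exact degrees, fluctuations have been studied in regular graphs [Gao 2020; Sah and Sawhney 2023], and under moment conditions that exclude $\tau<3$ [Barbour and Röllin 2019; Janson 2020]. For $2<\tau<3$, Gao et al. [2020] and Stegehuis [2022] found the first-order behavior of subgraph counts.

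The closest technical work is that of Gao and Ohapkin [2023]. Their conditional edge probabilities essentially contain our Lemma 1(a), and hence the formula for $\mu$. The variance needs the finer estimate in Lemma 1(b). The idea of iterating a switching recursion to gain precision appears in Liebenau and Wormald [2017] and Gao [2020].

## 7. Conclusions

We determined the null variance of motif counts for heavy-tailed degree sequences, and showed that a sublinear crawl estimates it with an optimal worst-case exponent. Our results are asymptotic, and we have not tested them experimentally. They do not cover directed motifs, or induced counts and concentrations in general for $k\ge4$. For motifs that are neither trees nor cliques, we do not know the exact exponent for $\sigma$.

## Appendix

Throughout, $G$ is admissible, and $c>0$ is a constant that may decrease from line to line. Put $\eta=n^{-\alpha^2/4}$. By (C1), $n\le M\le Kn$ and $\Delta/M=O(n^{-\alpha/2})=O(\eta)$. For every node $u$ and every $L>0$,
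$$\sum_xp_{ux}\le\sum_x\lambda_{ux}\le d_u,\qquad \sum_xp_{ux}d_x=O(\eta M),\qquad \sum_{x:\,d_x>L}d_x\le KL^{-\alpha}M. \tag{3}$$
The middle bound follows from $p_{ux}\le\lambda_{ux}^\alpha$. By Hölder's inequality and (C1), any set of $O(\Delta)$ nodes has total degree $O(\eta M)$.

Call $(r,F)$ *close* if $r$ is an integer vector with $0\le r_v\le d_v$, the sum $\sum_v(d_v-r_v)$ is even and $O(1)$, and $F$ is a set of $O(1)$ node pairs. Implicit constants may depend on these bounds. Let $M_r=\sum_vr_v$. Let $\mathcal G(r,F)$ be the set of simple graphs with degrees $r$ and no edge in $F$, and let $P_{r,F}(S)$ be the probability that a uniform member contains $S$.

Conditioning on an edge $uv$ leads to the close pair $(r-1_u-1_v,F+uv)$. We call the resulting factorization of $P_{r,F}(S)$ the chain rule. For a node set $W$, put
$$\Gamma_W(S)=\frac1M+\sum_{z\in W\cap V(S)}\frac1{d_z}.$$

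**Lemma 1.** *Let $(r,F)$ and $(r',F)$ be close, let $W=\{z:r_z\ne r'_z\}$, and let $e=uv\notin F$. Put $\bar p_{xy}=1$ if $x=y$ or $xy\in F+e$, and $\bar p_{xy}=p_{xy}$ otherwise. Then $\mathcal G(r,F)\neq\emptyset$, and the following hold.*

*(a) We have $1-P_{r,F}(e)=(1+O(\eta))(1-p_e)$, and*
$$P_{r,F}(e)=\frac{r_ur_v}{M_r+d_ud_v}\,y_r\quad\text{with}\quad y_r=1+O(\eta).$$

*(b) The factors in (a) can be chosen so that*
$$|y_r-y_{r'}|=O\Bigl((\eta+p_e)\Gamma_W(e)+\frac1M\sum_{z\in W}(\bar p_{uz}+\bar p_{vz})\Bigr).$$

*(c) If $|S|=O(1)$ and $S\cap F=\emptyset$, then $|P_{r,F}(S)-P_{r',F}(S)|=O(p(S)\Gamma_W(S))$.*

*Proof.* **Existence.** Among multigraphs with degrees $r$, take one that maximizes the number of distinct non-loop edges outside $F$. Suppose that it has an edge $ab$ that is a loop, is repeated, or lies in $F$. The nodes $a,b$, their neighbors, and $V(F)$ have total degree $O(\eta M)$, so some edge $xy$ avoids them all. Replace $ab,xy$ by $ax,by$. This gains two counted edges and loses at most one, except when both old edges are loops, in which case it gains one and loses none. This contradicts maximality.

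**Part (a).** If $r_ur_v=0$, then $P_{r,F}(e)=0$ and $p_e=O(\eta)$. In this case $y_r$ is arbitrary, and we set it equal to $y_{r'}$, or to $1$ if both are arbitrary. We may therefore assume that $r_ur_v$ and $r'_ur'_v$ are positive. Both are then $\Theta(d_ud_v)$.

Let $\mathcal G_1=\mathcal G(r-1_u-1_v,F+e)$ and $\mathcal G_0=\mathcal G(r,F+e)$, so that $P_{r,F}(e)=|\mathcal G_1|/(|\mathcal G_0|+|\mathcal G_1|)$. Write $A_{xy}$ for adjacency. Let $\bar A_{xy}=1$ if $x=y$ or $xy\in F+e$, and $\bar A_{xy}=A_{xy}$ otherwise.

Replacing an oriented edge $(x,y)$ by $ux,vy$ leads from $\mathcal G_1$ to $\mathcal G_0$ exactly when $\bar A_{ux}=\bar A_{vy}=0$. The reverse move requires $A_{ux}=A_{vy}=1$ and $\bar A_{xy}=0$. Double counting gives
$$|\mathcal G_1|\,M_r(1-\beta)=|\mathcal G_0|\,r_ur_v(1-\gamma), \tag{4}$$
where $\beta=\mathrm E_{\mathcal G_1}b_1/M_r$, $\gamma=\mathrm E_{\mathcal G_0}b_0/(r_ur_v)$, and
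$$b_1=2+\sum_{x,y}A_{xy}\bigl(\bar A_{ux}+\bar A_{vy}-\bar A_{ux}\bar A_{vy}\bigr),\qquad b_0=\sum_{x,y}A_{ux}A_{vy}\bar A_{xy}.$$
In every graph $b_1=O(\eta M)$, by the bound on sets of $O(\Delta)$ nodes. Since $\gamma\ge0$, (4) gives $P_{r,F}(e)=O(p_e)$. By the chain rule, $P_{r,F}(S)=O(p(S))$ for all close pairs and all $S$ of bounded size.

Each nonzero monomial in the two sums is, up to sign, the indicator of a set $S$ of at most three edges on $\{u,v,x,y\}$. Call $p(S)$ its weight. From (3) we have $\sum_x\bar p_{ax}d_x=O(\eta M)$, and hence $\sum_x\bar p_{ax}p_{xb}=O(\eta d_b)$, for all nodes $a,b$. Summing over $x$ and $y$ gives the following bounds, where $z\notin\{u,v\}$.

| | Total weight | Weight of the terms with $z\in\{x,y\}$ |
|---|---|---|
| $b_1$ | $O(\eta M)$ | $O(d_z(\eta+\bar p_{uz}+\bar p_{vz}))$ |
| $b_0$ | $O(\eta d_ud_v)$ | $O(\eta d_ud_vd_z/M)$ |

A variable can repeat within a monomial only in $b_1$, when $y=u$ or $x=v$. Those terms add $O(\Delta)$ and $O(p_{uz}+p_{vz})$ to the two entries of the first row, so the bounds include them.

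In particular $\beta,\gamma=O(\eta)$. With $\zeta=(1-\beta)/(1-\gamma)$, (4) yields
$$1-P_{r,F}(e)=\frac{M_r\zeta}{M_r\zeta+r_ur_v},\qquad \frac1{y_r}=1+\frac{M_r(\zeta-1)-(d_ud_v-r_ur_v)}{M_r+d_ud_v}. \tag{5}$$
Since $d_ud_v-r_ur_v=O(\Delta)$, this proves (a).

**Parts (b) and (c).** For $S=\{u_1v_1,u_2v_2,\dots\}$, the chain rule gives $P_{r,F}(S)=a_r(S)\,y_r(S)$. Here $y_r(S)$ is a product of factors from (a), and
$$a_r(S)=\frac{\prod_x[r_x]_{\deg_S(x)}}{\prod_i(M_r-2i+2+d_{u_i}d_{v_i})}. \tag{6}$$
If the chain for $r$ or for $r'$ reaches a zero factor, we give it the remaining $y$-factors of the other chain. From (6), $a_r(S)=O(p(S))$ and $|a_r(S)-a_{r'}(S)|=O(p(S)\Gamma_W(S))$.

We show by induction on $j$ that $|y_r-y_{r'}|=O(\Gamma_W(e)+\eta^j)$ for all close pairs and all $e$. The case $j=0$ follows from (a). The hypothesis for $j$ implies
$$|P_{r,F}(S)-P_{r',F}(S)|=O\bigl(p(S)(\Gamma_W(S)+\eta^j)\bigr). \tag{7}$$
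Apply (7) to every monomial of $b_1$ and $b_0$. Use the first column of the table for the contributions of $\Gamma_W(e)$ and $\eta^j$. Use the second column for the terms $1/d_z$ with $z\in W\setminus\{u,v\}$. The changes in the normalizers $M_r$ and $r_ur_v$ contribute $O(\eta\Gamma_W(e))$. Thus, on passing from $r$ to $r'$, both $\beta$ and $\gamma$ change by
$$O\Bigl(\eta\Gamma_W(e)+\frac1M\sum_{z\in W}(\bar p_{uz}+\bar p_{vz})+\eta^{j+1}\Bigr).$$
In (5), the change in $r_ur_v$ contributes a further $O(p_e\Gamma_W(e))$, and the change in $M_r$ contributes $O(\eta/M)$. This proves (b) with an extra term $O(\eta^{j+1})$, and hence the hypothesis for $j+1$.

For $j=\lceil8/\alpha^2\rceil$ we have $\eta^j\le n^{-2}$, so the extra terms are absorbed. This gives (b), and (7) gives (c). $\square$

Write $P(S)=\Pr(S\subseteq\mathbf G)$, and let $1_S$ be the indicator of this event. Call $S$ *feasible* if $\pi(S)>0$. A feasible set of bounded size has $\pi(S)=\Theta(p(S))$.

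**Lemma 2.** *If $|S|=O(1)$, then $P(S)=(1+O(\eta))\pi(S)$. Let $S,S'$ be feasible sets of bounded size, and put $\Gamma=\Gamma_{V(S)}(S')$.*

*(a) We have*
$$\mathrm{Cov}(1_S,1_{S'})=(1+O(\eta))\,\pi(S\cup S')(1-p(S\cap S'))+O(\Gamma p(S)p(S')).$$

*(b) Suppose that $S,S'$ share at most one node, and that $p_{xy}\le\theta$ for all distinct $x,y\in V(S\cup S')$, where $\theta\ge\eta$. Then*
$$\mathrm{Cov}(1_S,1_{S'})=\pi(S\cup S')-\Bigl(1-\frac{2|S||S'|}M\Bigr)\pi(S)\pi(S')+O(\theta\Gamma p(S)p(S')).$$

*Proof.* The first claim follows from (6). Let $I=S\cap S'$ and $J=S'\setminus S$. By Lemma 1(a), each chain-rule factor of $P(I)$ differs from the corresponding $p_e$ by $O(\eta(1-p_e))$. Hence $1-P(I)=(1+O(\eta))(1-p(I))$. We now use the identity
$$\mathrm{Cov}(1_S,1_{S'})=P(S\cup S')(1-P(I))+P(S)P(I)\bigl[P(J\mid S)-P(J\mid I)\bigr].$$
Conditioning on $\mathbf G\cap S=T$ shows that $P(J\mid I)$ is an average of the numbers $P_{d-\deg_T,S}(J)$ over $I\subseteq T\subseteq S$. The number with $T=S$ is $P(J\mid S)$. By Lemma 1(c), these numbers differ from each other by $O(\Gamma p(J))$. This proves (a).

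In (b) we have $I=\emptyset$, and the sets $T\ne\emptyset$ have total probability $O(\theta)$. With $r=d-\deg_S$, the bracket is therefore
$$P_{r,S}(S')-P_{d,S}(S')+O(\theta\Gamma p(S')).$$
Lemma 1(b) gives $|y_r(S')-y_d(S')|=O(\theta\Gamma)$. Indeed, if $S$ and $S'$ share a node, then $1/M=O(\eta\Gamma)$. If they do not, then every $\bar p_{uz}$ in that bound equals $p_{uz}\le\theta$.

Next, (6) gives
$$a_r(S')-a_d(S')=\bigl(1+O(1/M)\bigr)\Bigl[\frac{\pi(S\cup S')}{\pi(S)}\Bigl(1+\frac{2|S||S'|+O(\theta)}{M}\Bigr)-\pi(S')\Bigr].$$
Here $\pi(S\cup S')/\pi(S)=\pi(S')+O(\Gamma p(S'))$. The displayed difference is thus $O(\Gamma p(S'))$, so factors $1+O(\eta)$ multiplying it can be dropped. Multiplying by $P(S)$ proves (b). $\square$

From now on, $S$ and $S'$ range over the feasible copies of $H$. For a node $z$ and a nonempty edge set $T$, let
$$w=\sum_Sp(S),\qquad w_z=\sum_{S:\,z\in V(S)}p(S),\qquad w_T=\sum_{S\supseteq T}p(S).$$
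For a vector indexed by nodes, let $\|a\|^2=\sum_za_z^2/d_z$. Define
$$R=\sum_z\frac{w_z^2}{d_z},\qquad U=\sum_{S,S'}p(S\cup S')(1-p(S\cap S'))=\sum_{T\ne\emptyset}\frac{w_T^2}{\lambda(T)}. \tag{8}$$
The last equality follows by expanding $1/p(S\cap S')=\prod_{e\in S\cap S'}(1+1/\lambda_e)$. Note that $\Sigma_1\le U$ and $\sum_{S,S'}\Gamma p(S)p(S')=w^2/M+R$.

Put $L=n^{\alpha/(4k)}$. A copy is *light at $z$* if all its nodes other than $z$ have degree at most $L$. A pair of copies is *plain* in either of two cases:

- they are node-disjoint, and all their nodes have degree at most $L$;
- they share exactly one node, and both are light at that node.

**Lemma 3.** *(a) $w^2/M\le R\le kU$.*

*(b) The sum of $\Gamma p(S)p(S')$ over the pairs that are not plain is $O(n^{-c}U)$.*

*(c) If $H$ contains a cycle, then $R=O(n^{-c}U)$.*

*Proof.* Suppose that each $\mathcal T_z$ is a family of edge sets touching $z$, with $\sum_{T\in\mathcal T_z}\lambda(T)\le\delta d_z$. By Cauchy–Schwarz and (8),
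$$\sum_z\frac1{d_z}\Bigl(\sum_{T\in\mathcal T_z}w_T\Bigr)^2\le\delta\sum_z\sum_{T\in\mathcal T_z}\frac{w_T^2}{\lambda(T)}\le k\delta U. \tag{9}$$
Taking all single edges at $z$ gives $R\le kU$. Also $w\le\sum_zw_z\le\sqrt{MR}$. This proves (a).

A path $z=z_0,z_1,\dots,z_j$ has
$$\lambda=d_z\cdot\frac{d_{z_1}^2}M\cdots\frac{d_{z_{j-1}}^2}M\cdot\frac{d_{z_j}}M. \tag{10}$$
Let $L_j=L^{(\alpha/k)^{k-j}}$ for $1\le j\le k$. Then $L_1\cdots L_{j-1}L_j^{-\alpha}\le L_j^{-\alpha/k}\le n^{-c}$.

Let $a_z$ be the part of $w_z$ that comes from copies not light at $z$. Such a copy contains a path from $z$ with $d_{z_i}\le L_i$ for $0<i<j$ and $d_{z_j}>L_j$. To find it, walk toward a node of degree above $L$ and stop when a threshold is first exceeded. By (3) and (10), these paths have total $\lambda$ at most
$$Kd_z\sum_jL_1\cdots L_{j-1}L_j^{-\alpha}=O(n^{-c}d_z).$$
Hence (9) gives $\|a\|^2=O(n^{-c}U)$.

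For (b), the node-disjoint pairs that are not plain contribute at most
$$\frac{2w}M\sum_{z:\,d_z>L}w_z\le\frac{2w}M\sqrt{KL^{-\alpha}MR}=O(n^{-c}U).$$
For the other pairs, $\Gamma\le2\sum_z1/d_z$, where $z$ ranges over the shared nodes. The terms in which one of the copies is not light at $z$ sum to $O(\|a\|\sqrt R)=O(n^{-c}U)$.

In each remaining term, both copies are light at $z$ and they share a second node $z'$. Each copy then contains a path from $z$ to $z'$ whose nodes other than $z$ have degree at most $L$. For fixed $z,z'$, these paths have total $\lambda$ at most $kd_zL^k/M$. Applying Cauchy–Schwarz as in (9), for each pair $z,z'$, bounds the remaining terms by $O(L^kU/M)$. This proves (b).

For (c), a copy containing $z$ contains a path $z=z_0,\dots,z_j$ together with one further edge from $z_j$ to an earlier node. If the copy is light at $z$, this further edge has $\lambda\le L\Delta/M$. So (9) applies to the light copies with $\delta=O(L^k\Delta/M)=O(n^{-\alpha/4})$. Together with the bound on $\|a\|$, this proves (c). $\square$

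We regard $w$, $R$ and $U$ as sums of the terms $p(S)$, $p(S)p(S')/d_z$ and $p(S)p(S')/\lambda(T)$, respectively. For $\Phi\in\{w,R,U\}$ and a node set $J$, let $\Phi[J]$ be the sum of those terms whose copies together cover $J$.

**Lemma 4.** *(a) $U=O(\Sigma_1)$.*

*(b) We have $\Phi[J]=O\bigl(\Phi\prod_{v\in J}(d_v/D)\bigr)$ in each of these cases: $\Phi=w$ and $D=n^{1/h}$; any $\Phi$ and $D=n^{1/(2h-1)}$; any $\Phi$, $G$ scale-free, and $D=n^{1/(\tau-1)}$.*

*Proof.* Every term arises from one of $O(1)$ *patterns*. A pattern is $H$ itself, or two copies of $H$ glued along a node or along a nonempty edge set. A term assigns nodes of $V$ to the positions of its pattern, injectively and feasibly on each copy.

Changing the degree at one position by a bounded factor changes the term by a bounded factor. Dividing that degree by $s\ge1$ divides the term by at most $s^\kappa$, where $\kappa=h$ for $w$, and $\kappa=2h-1$ works for all three sums. Indeed, at a glued position the numerator loses at most $s^{2h}$, and the denominator loses at least $s$.

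Call a node a *bulk node* if its degree lies in $[2k,2K^2]$. By (C1) and (C2), there are at least $n/(2K)$ bulk nodes.

For (a), suppose that $j$ positions of a term hold nodes of degree below $2k$. Replace them by distinct unused bulk nodes. This produces $\Omega(n^j)$ terms of comparable size, and each new term is produced $O(n^j)$ times. Hence terms in which all degrees are at least $2k$ make up a constant fraction of $U$. For these terms $\pi(S\cup S')=\Theta(p(S\cup S'))$, which proves (a).

For (b), fix a pattern and, for each $v\in J$, one position that holds $v$. There are $O(1)$ such choices. Replace each $v\in J$ with $d_v\le D$ by an unused bulk node. Each replacement has $\Omega(n)$ choices and multiplies the term by $\Omega(d_v^{-\kappa})$. The old term can be recovered from the new one. So each replaced node contributes a factor $O(d_v^\kappa/n)$ to the bound on $\Phi[J]/\Phi$, and this is $O(d_v/D)$ when $D=n^{1/\kappa}$. Each of the other nodes contributes the factor $1\le d_v/D$.

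In the scale-free case, rank the nodes by decreasing degree. Replace each node of $J$ with rank $i\ge16k$ by an unused node with rank in $[i/2,i]$. There are $\Omega(i)$ choices, each with degree between $d_v$ and $O(d_v)$. Every node of $J$ therefore contributes a factor $O(1/i)$, trivially so if $i<16k$. Finally, $1/i\le i^{-1/(\tau-1)}=O(d_v/D)$. $\square$

The next lemma shows that the three terms in the variance formula cannot cancel for trees.

**Lemma 5.** *If $H$ is a tree other than a star, then $R=O(\sigma^2+n^{-c}U)$.*

*Proof.* For a node $i$ of $H$, let $w^i_z$ be the sum of $p(\phi(H))$ over the feasible embeddings $\phi$ of $H$ in the complete graph with $\phi(i)=z$. It suffices to bound each $\|w^i\|^2$.

If $i$ is a leaf, replacing its image by an unused node of degree one shows that $w^i_z=O(wd_z/n)$. Then $\|w^i\|^2=O(w^2/M)$. By Cauchy–Schwarz, $w^2/M\le\|w^{i'}\|^2$ for every $i'$. We may thus assume that $i$ is not a leaf. Since $H$ is not a star, $i$ has a neighbor $j$ that is not a leaf.

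By (3) and (9), the embeddings with $d_{\phi(j)}>L$ contribute to $w^i$ a vector of squared norm $O(L^{-\alpha}U)$. Write $d_zf(z)$ for the contribution of the other embeddings, and put $Q=\sum_zd_zf(z)^2$. It remains to show that $\sqrt Q=O(\sigma+\eta\sqrt R)$. We do so by correlating $X$ with a test function $Y$.

Consider tuples $q=(u,v,s,s')$ of distinct nodes with $d_u\ge2$, $2\le d_v\le L$ and $d_s=d_{s'}=1$. Let $\mathcal E_q$ be the event that $uv$ and $ss'$ are edges. Let $\mathcal E'_q$ be the event that $us$ and $vs'$ are edges and $uv$ is not. Exchanging these edges is a bijection $\mathbf G\mapsto\mathbf G^q$ from $\mathcal E_q$ to $\mathcal E'_q$. Define $Y=\sum_qf(u)(1_{\mathcal E_q}-1_{\mathcal E'_q})$. Then $\mathrm EY=0$, and every function $\Psi$ satisfies
$$\mathrm E[\Psi Y]=\sum_qf(u)\,\mathrm E\bigl[1_{\mathcal E_q}\bigl(\Psi(\mathbf G)-\Psi(\mathbf G^q)\bigr)\bigr]. \tag{11}$$

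**The variance of $Y$.** Let $\ell_u$ be the number of neighbors of $u$ that have degree one. Let $b\le n$ be the number of ordered adjacent pairs of degree-one nodes. Summing over the allowed ordered pairs $(u,v)$,
$$Y=\sum_{u,v}f(u)\bigl[A_{uv}\,b-(1-A_{uv})\,\ell_u\ell_v\bigr].$$
One exchange alters only $A_{uv},\ell_u,\ell_v$ and $b$, each by at most two. Also $\ell_u\ell_v\le\Delta L=O(M)$. So it alters $Y$ by $O(M(f(u)+f(v)+\bar f))$, where $\bar f=\sum_xd_xf(x)/M\le\sqrt{Q/M}$. Taking $\Psi=Y$ in (11) gives
$$\mathrm EY^2=O\Bigl(M^2\sum_{u,v}\lambda_{uv}f(u)\bigl(f(u)+f(v)+\bar f\bigr)\Bigr)=O(M^2Q).$$

**The covariance with $X$.** Let $\Psi$ count the embeddings of $H$, so that $\Psi$ is a constant multiple of $X$. Call an embedding in $\mathbf G^q$ *exceptional* if its image contains $u$, $v$, and at least one of $s,s'$. Every other embedding becomes an embedding in $\mathbf G$ when we move the leaf at $s$ to $v$, or the leaf at $s'$ to $u$, if there is such a leaf. This map is injective, and no resulting embedding sends the non-pendant edge $ij$ to $uv$. Therefore
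$$\Psi(\mathbf G)-\Psi(\mathbf G^q)\ge\#\{\phi\text{ in }\mathbf G:\phi(i)=u,\ \phi(j)=v\}-\#\{\text{exceptional embeddings}\}.$$

By (C3), each $\phi$ avoids $\Omega(n^2)$ pairs $(s,s')$. For each such pair, Lemma 2 gives $P(\phi(H)+ss')=\Omega(p(\phi(H))/M)$. The first count thus contributes $\Omega(MQ)$ to (11).

For the second count, use the bijection to take the expectation over $\mathcal E_q'$. Given a graph, an embedding, and a node $u$ of its image, only $O(\Delta)$ triples $(v,s,s')$ satisfy $\mathcal E'_q$ and make the embedding exceptional. So this count contributes $O(\Delta\sum_uf(u)w_u)=O(\eta M\sqrt{QR})$.

By Cauchy–Schwarz, $\mathrm E[\Psi Y]=O(\sigma M\sqrt Q)$. Hence $MQ=O(\sigma M\sqrt Q+\eta M\sqrt{QR})$, as required. $\square$

### Proof of Theorem 1

The formula for $\mu$ follows from Lemma 2.

For the variance, compare $\mathrm{Cov}(1_S,1_{S'})$ with the contribution of the pair $(S,S')$ to $\Sigma_1-\Sigma_2+\Sigma_3$. Its contributions to $\Sigma_2$ and $\Sigma_3$ are always $O(\Gamma p(S)p(S'))$. In particular, $\Sigma_2+\Sigma_3=O(R)$.

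For plain pairs, apply Lemma 2(b) with $\theta=\eta+L\Delta/M=O(n^{-c})$, and sum the errors using Lemma 3(a). For all other pairs, apply Lemma 2(a) and Lemma 3(b). We obtain
$$\sigma^2=\Sigma_1-\Sigma_2+\Sigma_3+O(n^{-c}U). \tag{12}$$
This gives $\sigma^2=O(U)$. With Lemma 4(a), it also gives $U=O(\sigma^2+R+n^{-c}U)$.

If $H$ is not a star, then Lemma 3(c) or Lemma 5 gives $R=O(\sigma^2+n^{-c}U)$. Hence, for large $n$,
$$\sigma^2=\Theta(U)=\Theta(\Sigma_1), \tag{13}$$
and the error in (12) is a relative error $O(n^{-c})$. If $H$ contains a cycle, then $\Sigma_2+\Sigma_3=O(n^{-c}U)$ by Lemma 3(c). $\square$

### Proof of Theorem 2

The bound on the cost is immediate. After $s$ steps, the lazy walk is within total variation distance $Me^{-s/t}$ of the distribution $d_v/M$. Up to an event of probability $o(1)$, we may therefore take the $N_v$ to be independent Poisson variables with means $x_v=Bd_v/M$. Put $\delta=M/(BD)\le K\varepsilon^2/C$.

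**The estimate of $M$.** Let $\rho^2=\sum_vx_v^2$. In all three cases $(\sum_vd_v^2)^{1/2}\ge\max(\sqrt n,\Delta)=\Omega(D)$, so $\rho=\Omega(1/\delta)$. The sums $\sum_vN_vx_v$ and $\sum_vN_v(N_v-1)$ both have mean $\rho^2$. Their variances are $\sum_vx_v^3$ and $\sum_v(4x_v^3+2x_v^2)$, and both are $O(\rho^3)$. The ratio of the two sums is $\hat M/M$. By Chebyshev's inequality, $\hat M=(1+O(\sqrt\delta))M$ with probability at least $0.99$.

**The three sums.** First use the true value of $M$. The weights $\xi_v=N_v/x_v$ are independent, with mean $1$ and variance $1/x_v$.

Let $\Psi$ be $\tilde\mu$, $\Sigma_1$ or $\Sigma_2$, and let $\Phi$ be $w$, $U$ or $R$, respectively. Let $\Psi[J]$ be the sum of the summands of $\Psi$ that cover $J$. Then $\Psi[J]=O(\Phi[J])$ and $\sum_J\Psi[J]\le4^k\Psi=O(\Phi)$. The weighted sum equals $\sum_J\Psi[J]\prod_{v\in J}(\xi_v-1)$. Its mean is $\Psi$, and by Lemma 4(b) its variance is
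$$\sum_{J\neq\emptyset}\Psi[J]^2\prod_{v\in J}\frac M{Bd_v}=O\Bigl(\Phi\sum_{J\ne\emptyset}\Psi[J]\,\delta^{|J|}\Bigr)=O(\delta\Phi^2).$$
So it is within $O(\sqrt\delta\,\Phi)$ of $\Psi$ with probability at least $0.99$.

Replacing $M$ by $\hat M$ multiplies each nonnegative weighted summand by $1+O(\sqrt\delta)$. For the factor $1-p(I)$, this follows from $1-p(I)=p(I)\sum_{\emptyset\ne T\subseteq I}1/\lambda(T)$.

We have $w=\Theta(\mu)$. If $H$ is not a star, then $U$, $R$ and $\Sigma_3$ are all $O(\sigma^2)$ by (13). The relative errors are thus $O(\sqrt\delta+n^{-c})$, which is at most $\varepsilon$ when $C$ and $n$ are large. $\square$

### Proof of Theorem 3

**Construction.** Let $G_0$ be the Cartesian product of a cubic expander with $K_{2k}$, and let $n_0$ be its number of nodes. It has constant degree, constant spectral gap, and $\Theta(n_0)$ cliques of size $k$.

Form $G$ by attaching one leaf to each node of $G_0$ and adding some *visible* nodes, whose degrees are at most $n_0$ and sum to $O(n_0)$. Their edges go to the nodes of $G_0$ in cyclic order, so the nodes of $G_0$ keep bounded degree.

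Form $G'$ from $G$ by adding $a$ *hidden* nodes of degree $D$, where $aD=o(n_0)$. Let $t'=t/t_0$; in each case below, $1\le t'\le D$. Join each hidden node to $\lceil D/t'\rceil$ nodes of $G_0$, choosing all these attachment nodes to be distinct and uniformly random. Its other edges go to new leaves. We omit rounding below.

**Relaxation time.** Let $f$ have mean zero on $G_0$, and let $\mathcal D=\sum_{uv}(f(u)-f(v))^2$, summed over all edges. Expansion gives $\sum_{v\in G_0}f(v)^2=O(\mathcal D)$. A node $x$ with at least $d_x/t'$ neighbors in $G_0$ satisfies
$$d_xf(x)^2\le2t'\sum_{y\in G_0,\ y\sim x}\bigl((f(x)-f(y))^2+f(y)^2\bigr).$$
A leaf $s$ of a hidden node $x$ satisfies $f(s)^2\le2(f(s)-f(x))^2+2f(x)^2$. Summing gives $\sum_vd_vf(v)^2=O(t'\mathcal D)$. Hence both graphs have relaxation time at most $t$ when $t_0$ is large.

**Indistinguishability.** Start the crawler in $G_0$. Its runs on $G$ and $G'$ agree until it queries an attachment node. If its cost on $G$ is $B^*$, this happens with probability at most $2B^*aD/(t'n_0)$. If the target quantity differs between $G$ and $G'$ by a factor greater than four, a reliable crawler must make this probability at least $1/3$. Thus $B^*=\Omega(tn/(aD))$.

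It remains to choose the parameters. Below, $C_1$ is a large constant, and the constants in the comparisons do not depend on it. In every case both graphs are admissible when $K$ is large.

**(a)** Use no visible nodes, $a=1$ and $D=C_1n_0^{1/h}$. In $G$ we have $w=O(n^{k-m_H})$. In $G'$, placing a degree-$h$ node of $H$ at the hidden node gives $w=\Omega(n^{k-1-m_H}D^h)$. The ratio of the means is $\Omega(C_1^h)$.

**(b)** Use no visible nodes, $a=1$ and $D=C_1n_0^{1/(2h-1)}$. In $G$ all degrees are bounded, so $U=O(n)$ by (3). In $G'$ the hidden node $z$ has $w_z=\Omega(D^h)$. Hence $U\ge R/k=\Omega(D^{2h-1})=\Omega(C_1^{2h-1}n)$. Now apply (13).

**(c)** Here $2h-1=2k-3\ge k$. Put $D=n_0^{1/(2k-3)}$ and $\theta=n_0^{-\alpha}$. Use $\theta D$ visible nodes of degree $n_0/D$, and $a=\theta^{-2h}$ hidden nodes. The visible nodes contribute at most $n_0$ to the sum in (C1). For small $\alpha$, the hidden nodes contribute $o(n)$, and $a\le\theta D$.

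We first show that $U=O(n)$ in $G$. Consider two cliques that share $j\ge2$ nodes. If a shared node has bounded degree, it is adjacent to every other node of the union. By (3), such pairs contribute $O(n)$.

Otherwise all shared nodes are visible. There are at most $D^j$ choices for them, and $1-p(S\cap S')=O(D^2/n)$. The completions of one clique by visible nodes have total weight at most $D^{k-j}=O(nD^{-j})$. The completions that use a bounded-degree node also have total weight $O(nD^{-j})$: choose that node first, and then apply (3) to the remaining nodes. These pairs therefore contribute
$$O\bigl(D^j\cdot(D^2/n)\cdot n^2D^{-2j}\bigr)=O(n).$$

In $G'$, an edge $T$ between a hidden node and a visible node has $\lambda(T)=\Theta(1)$ and $w_T=\Omega((\theta D)^{k-2})$. By (8), $U=\Omega(a(\theta D)^{2k-3})=\Omega(n/\theta)$. So the ratio of the two values of $\sigma$ tends to infinity.

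In both graphs every $k$-clique contains a node of $G_0$, so the observed count is $\Theta(n)$. In both null models, the cliques with a bounded-degree node have expected number $O(\eta n)$, because $\sum_{x,y}p_{ux}p_{xy}p_{yu}=O(\eta d_u^2)$. There are at most $(2\theta D)^k=o(n)$ other cliques. Hence $Z=\Theta(n/\sigma)$ in both graphs, and the two values of $Z$ also differ by an unbounded factor.

**(d)** Give the visible nodes the degrees $(n_0/i)^{1/(\tau-1)}$ for $1\le i\le n_0$. Let $\Delta$ be the maximum degree of $G$, and take $a=1$ and $D=C_1\Delta$. Both graphs are scale-free. Using the degrees of $G$, define the increasing function
$$g(x)=\sum_{v:\,d_v\ge2}\frac{xd_v^2}{M+xd_v}.$$
In $G$ we have $w\le\sum_ud_u^2g(d_u)=O(\Delta^2g(\Delta))$, since $\tau<3$. In $G'$, place the degree-three node of $H$ at the hidden node, and the leaves of $H$ at nodes of degree one. This gives $w=\Omega(D^2g(D))$. The ratio of the means is $\Omega(C_1^2)$. $\square$

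### Proof of Theorem 4

**(a)** Order the nodes by degree, breaking ties by identifier. For an edge $e$, let $g_e$ be the number of common neighbors of its ends, and let $g_e^+$ be the number of these that come after both ends. Then $\sum_eg_e=3X(G)$ and $\sum_eg_e^+=X(G)$. For an end $u$ of $e$, we have $g_e^+\le\min(d_u,M/d_u)\le\sqrt M$.

Sample a uniform edge $e$ by the random walk, and query both ends. Estimate $g_e^+$ without bias by querying $\lceil g_e/\sqrt n\rceil$ random common neighbors. This takes $O(1)$ further queries in expectation. Given $e$, the estimate has second moment at most $(g_e^+)^2+g_e^+\sqrt n=O(g_e^+\sqrt n)$. Over the random edge, its relative variance is therefore $O(|E|\sqrt n/X(G))=O(\sqrt n)$.

Averaging $O(\varepsilon^{-2}\sqrt n)$ samples and multiplying by $\hat M/2$ estimates $X(G)$ with relative error $O(\varepsilon)$, with probability at least $0.95$. Now apply Theorem 2(b) and (2), and rescale $\varepsilon$. The lower bound is Theorem 3(c), whose two networks satisfy the hypotheses.

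**(b)** By (C2), $\Lambda=\Theta(\sum_vd_v^2)$. For every edge set $T$ of bounded size, (3) gives
$$\sum_Sp(S\setminus T)=O(\eta\Lambda+\eta\Delta+1)=O(\eta\Lambda).$$
The three terms correspond to triangles with zero, one, and at least two edges in $T$. By Lemma 2, $\mathrm EX^j=O((\eta\Lambda)^j)$ for each fixed $j$. Taking $j$ large gives $\Pr(X>\sqrt\eta\,\Lambda)=O(n^{-10})$.

On $[0,\sqrt\eta\,\Lambda]$, the function $x/(\Lambda-2x)$ has derivative $(1+o(1))/\Lambda$, and it vanishes at zero. Apply this to the mean, and to the variance written as half the expected squared difference of two independent copies. The exceptional event contributes $O(n^{-10})$, since $\omega$ and $X/\Lambda$ are at most one. This is negligible, because $\Lambda=O(n^2)$ and the triangles on bulk nodes give $\mu,\sigma^2=\Omega(1)$. $\square$
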